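\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\G{\mathcal{G}}
\def\F{{}_0F_0}
\def\diag{\mathrm{diag}}
\def\vol{\mathrm{vol}}

\begin{document}
\title{Log-concavity of quaternion orbital measures, with applications to zonal polynomials and Wishart eigenvalues\thanks{{\bf Keywords.} Zonal polynomial, Jack polynomial, hypergeometric function, quaternion matrix, Wishart matrix, log-concavity. {\bf Mathematics Subject Classification.} 62H10, 60B20, 33C52, 52A40.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the diagonal of a uniformly random Hermitian quaternion matrix with prescribed eigenvalues has a log-concave law. For distinct eigenvalues, its density times the squared Vandermonde product is log-concave jointly in the diagonal and the ordered eigenvalues. The analogous statements hold for every Dyson index $\beta\ge2$ and fail for $\beta<2$. For $\beta\ge2$ we deduce concavity theorems for zonal polynomials and inequalities for the Taylor coefficients of ${}_0F_0(X,Y)$ when $Y\ge0$. For rational $\beta\ge2$ we approximate ${}_0F_0$, and zonal polynomials of positive argument, in randomized polynomial time. We also show that the ordered eigenvalues of a nonsingular quaternion Wishart matrix have a log-concave joint density for every covariance.
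\end{abstract}

\section{INTRODUCTION}

Li and Xue \cite{LX} developed the zonal polynomials $C_\kappa$ and the hypergeometric functions of quaternion matrix argument. They tabulated coefficients and expressed the eigenvalue distributions of a quaternion Wishart matrix as zonal series. Such series are exact, but they say little about the shape of the distributions and are hard to evaluate. The standard algorithm \cite{KE} runs over partitions and does not take polynomial time.

For complex matrices much more is known, and log-concavity is the common theme. The diagonal of a uniformly random Hermitian matrix with given eigenvalues has a log-concave density. This is a special case of theorems of Graham \cite{Gr} and Okounkov \cite{Ok}. Huh, Matherne, M\'esz\'aros and St.~Dizier \cite{HMMS} proved continuous and discrete log-concavity theorems for Schur polynomials. Leake, McSwiggen and Vishnoi \cite{LMV} used log-concave sampling to sample Harish-Chandra--Itzykson--Zuber densities in polynomial time.

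These results rest either on complex geometry or on the fact that the eigenvalues of the leading principal submatrices are uniformly distributed on a polytope \cite{Ba}. Neither is available over the quaternions. The orbits carry no symplectic form, and the density on the polytope is a quotient with Vandermonde products in its denominator. For general Dyson index $\beta$, Gorin and Marcus \cite{GM} located the maximum of this density and found the fluctuations around it as $\beta\to\infty$. The inequalities of \cite{MS} for Jack polynomials come from log-convexity. The log-concavity of ordered $\beta$-ensembles used in \cite{BK} covers Wishart matrices with scalar covariance.

We show that the density on the polytope is log-concave for all $\beta\ge2$. The quaternion case is $\beta=4$. The main step, Lemma \ref{var}, writes the logarithm of each factor of the density as a minimum of concave functions indexed by doubly stochastic matrices. Put $\theta=\beta/2$ and $V(x)=\prod_{i<j}(x_i-x_j)$. For $m\times m$ matrices and $\beta\ge2$ we obtain the following results.
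\begin{enumerate}
\item[(1)] $V(x)^\theta$ times the density of the diagonal is log-concave jointly in the diagonal and the eigenvalues $x_1>\cdots>x_m$. The condition $\beta\ge2$ is necessary.
\item[(2)] $V^\theta C_\kappa$ is log-concave on $x_1>\cdots>x_m>0$. If $\kappa_m\ge\theta(m-1)$, then $C_\kappa$ becomes log-concave on the positive orthant when each $x^a$ is replaced by $x^a/a!$.
\item[(3)] For $y\ge0$, the Taylor coefficients of $\F(x,y)$ in $x$ are log-concave along all coordinate and root directions. Again $\beta\ge2$ is necessary.
\item[(4)] For fixed rational $\beta$, the values $\F(x,y)$, and $C_\kappa(x)/C_\kappa(I_m)$ with $x>0$, can be approximated to any relative accuracy $\varepsilon$ in randomized time polynomial in the input length and $1/\varepsilon$.
\item[(5)] For every covariance, the ordered eigenvalues of a nonsingular Wishart matrix have a log-concave joint density, and so do their logarithms. For $\beta=2,4$ the same holds for the logarithms of the roots in the two-sample problem.
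\end{enumerate}
For $\beta=2$ Lemma \ref{var} is not needed, so the new range is $\beta>2$. Two questions are left open. We do not prove discrete log-concavity of the coefficients of a single $C_\kappa$, and we make no claim about real Wishart eigenvalues.

In \S2 we collect known integral formulas and prove the main lemma. Orbital measures and zonal polynomials are treated in \S3, hypergeometric functions in \S4, and Wishart matrices in \S5.

\section{PRELIMINARY}

Throughout, $m\ge2$, $\beta>0$, $\theta=\beta/2$ and $\N=\{0,1,\dots\}$. For a vector $x$, let $|x|$ be the sum and $\Pi x$ the product of its coordinates. Scalar functions act on vectors coordinatewise. Put
$$\W_k=\{x\in\R^k: x_1>\cdots>x_k\},\qquad \W_k^+=\W_k\cap(0,\infty)^k.$$

Let $C_\kappa$ be the Jack polynomial with parameter $\alpha=1/\theta$, normalized by $\sum_{\kappa\vdash k}C_\kappa(x)=|x|^k$. Its monomial coefficients are nonnegative \cite[VI.10]{Ma}. For $\beta=1,2,4$ it is the real, complex or quaternion zonal polynomial, written as a function of the eigenvalues. Set
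$$C^*_\kappa(x)=\frac{C_\kappa(x)}{C_\kappa(1,\dots,1)},\qquad
\F(s,x)=\sum_{k\ge0}\sum_{\kappa\vdash k}\frac{C_\kappa(s)C^*_\kappa(x)}{k!}\quad(s,x\in\R^m),$$
where $\kappa$ has at most $m$ parts. The function $\F$ is entire, is symmetric in the coordinates of each argument, and satisfies $\F(s,x)=\F(x,s)$.

For $x\in\W_k$ and $y\in\W_{k-1}$, write $y\prec x$ if $x_1>y_1>x_2>\cdots>y_{k-1}>x_k$. In this case put
$$\Phi(x,y)=\frac{\prod_{i,j}|x_i-y_j|}{V(x)V(y)}.$$
The Dixon--Anderson probability density on $\{y:y\prec x\}$ is
\begin{equation}\label{DA}
K(x,y)=c_k\frac{V(y)^\theta}{V(x)^\theta}\,\Phi(x,y)^{\theta-1},\qquad c_k=\frac{\Gamma(k\theta)}{\Gamma(\theta)^k}.
\end{equation}
It is the density of the zeros of $\sum_iw_i/(t-x_i)$ when $w$ has the Dirichlet law with parameters $(\theta,\dots,\theta)$.

\begin{definition}
A pattern is an array $z=(z^1\prec z^2\prec\cdots\prec z^m)$. The patterns form an open convex cone $\G$. Put
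$$\Psi(z)=\prod_{k=2}^mc_k\,\Phi(z^k,z^{k-1})^{\theta-1},\qquad d_k(z)=|z^k|-|z^{k-1}|,$$
where $|z^0|=0$, and put $\Psi=0$ outside $\G$. For $x\in\W_m$, let $\E_x$ denote expectation when $z^m=x$ and $(z^1,\dots,z^{m-1})$ has the density
\begin{equation}\label{dens}
\prod_{k=2}^mK(z^k,z^{k-1})=V(x)^{-\theta}\,\Psi(z).
\end{equation}
The law $\mu_x$ of $d=(d_1,\dots,d_m)$ is the (projected) orbital measure.
\end{definition}

Interlacing gives $x_m\le d_k\le x_1$, and $|d|=|x|$. The next lemma is known. Part (1) is in \cite{Ne}. For (2)--(4) see \cite{OO,GK,GM}. Part (5) is in \cite{BF}, and for $\beta=4$ it follows from \cite[Theorem 3.6]{LX}.

\begin{lemma}\label{known}
Let $x\in\W_m$.
\begin{enumerate}
\item[$(1)$] Let $\beta=1,2,4$, and let $H$ be Haar distributed on the unitary group over the corresponding division algebra. Then the eigenvalues of the leading principal submatrices of $H\diag(x)H^H$ have the density $(\ref{dens})$. In particular its diagonal has the law $\mu_x$.
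\item[$(2)$] $\F(s,x)=\E_x\,e^{\langle s,d\rangle}$.
\item[$(3)$] $C_\kappa^*(x)=\E_x\prod_{k=1}^m(\Pi z^k)^{\kappa_k-\kappa_{k+1}}$, where $\kappa_{m+1}=0$.
\item[$(4)$] If $\kappa(N)/N\to x$, then $C^*_{\kappa(N)}(e^{s/N})\to\F(s,x)$.
\item[$(5)$] For $p>\theta(m-1)$ there is $c=c(\theta,m,p,\kappa)>0$ such that, for all $s\in(0,\infty)^m$,
$$\int_{\W_m^+}\F(-s,y)\,C_\kappa(y)\,(\Pi y)^{p-\theta(m-1)-1}V(y)^{2\theta}\,dy=c\,(\Pi s)^{-p}C_\kappa(1/s).$$
\end{enumerate}
\end{lemma}

By (2), $\mu_x$ extends by weak continuity to vectors $x$ with repeated coordinates.

A nonnegative function is log-concave if its logarithm, with values in $[-\infty,\infty)$, is concave. A finite measure is log-concave if it has a log-concave density on some affine subspace. We use the theorems of Pr\'ekopa \cite{Pr} and Borell \cite{Bo}.

\begin{lemma}\label{PB}
$(1)$ If $f(u,v)$ is log-concave and $\int f(u,v)\,dv$ is finite for all $u$, then this integral is log-concave in $u$.

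$(2)$ Affine images and weak limits of finite log-concave measures are log-concave.
\end{lemma}

Both the numerator and the denominator of $\Phi$ are log-concave, so the definition does not show whether $\Phi$ is. The following formula settles this. Its two ingredients are classical: the matrix $P^*$ in the proof consists of the squared eigenvector coordinates of an arrowhead matrix, and diagonal scalings minimize relative entropy \cite{Cs}.

\begin{lemma}\label{var}
Let $x\in\W_k$ and $y\prec x$. Then
\begin{equation}\label{min}
\log\Phi(x,y)=\min_P\bigg\{\sum_{i=1}^k\sum_{j=1}^{k-1}P_{ij}\log|x_i-y_j|+\frac12\sum_{i=1}^k\sum_{j=0}^{k-1}P_{ij}\log P_{ij}\bigg\},
\end{equation}
where $P$ runs over the $k\times k$ doubly stochastic matrices with columns numbered $0,\dots,k-1$, and $0\log0=0$.
\end{lemma}
\begin{proof}
Let $R(t)=\prod_j(t-y_j)/\prod_i(t-x_i)$. For some constant $b$, partial fractions give
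$$R(t)=\sum_i\frac{w_i}{t-x_i},\qquad \frac1{R(t)}=t-b-\sum_j\frac{v_j}{t-y_j},$$
where
\begin{equation}\label{wv}
w_i=\frac{\prod_j(x_i-y_j)}{\prod_{l\ne i}(x_i-x_l)},\qquad
v_j=-\frac{\prod_i(y_j-x_i)}{\prod_{l\ne j}(y_j-y_l)}.
\end{equation}
All $w_i$ and $v_j$ are positive because $y\prec x$. Multiplying them, we get
\begin{equation}\label{prod}
\prod_iw_i\prod_jv_j=\Phi(x,y)^2.
\end{equation}
We have $tR(t)\to1$ as $t\to\infty$, $R'(y_j)=-1/v_j$ and $(1/R)'(x_i)=1/w_i$. These three relations read
$$\sum_iw_i=1,\qquad \sum_i\frac{w_iv_j}{(x_i-y_j)^2}=1,\qquad w_i+\sum_j\frac{w_iv_j}{(x_i-y_j)^2}=1.$$
Hence the positive matrix
$$P^*_{i0}=w_i,\qquad P^*_{ij}=\frac{w_iv_j}{(x_i-y_j)^2}\quad(j\ge1)$$
is doubly stochastic. For any doubly stochastic $P$, (\ref{prod}) gives
$$\sum_i\sum_{j\ge0}P_{ij}\log P^*_{ij}=2\log\Phi(x,y)-2\sum_i\sum_{j\ge1}P_{ij}\log|x_i-y_j|.$$
So the expression in braces in (\ref{min}) equals
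$$\log\Phi(x,y)+\frac12\sum_i\sum_{j\ge0}P_{ij}\log\frac{P_{ij}}{P^*_{ij}}.$$
For each $i$ the inner sum is a relative entropy of probability vectors. It is nonnegative, and it vanishes when $P=P^*$.
\end{proof}

The set of matrices in (\ref{min}) does not depend on $(x,y)$. This gives the following corollary.

\begin{corollary}\label{conc}
Let $y(u)\prec x(u)$ depend on a point $u$ of a convex set. If every $|x_i(u)-y_j(u)|$ is log-concave in $u$, then so is $\Phi(x(u),y(u))$. Moreover, $\Phi(x,y)\le(x_1-x_k)^{k-1}$.
\end{corollary}
\begin{proof}
A minimum of concave functions is concave. For the bound, take a permutation matrix in (\ref{min}).
\end{proof}

\section{ORBITAL MEASURES AND ZONAL POLYNOMIALS}

\begin{theorem}\label{main}
Let $\beta\ge2$. Let $\varphi$ be a function on an open interval whose derivative is positive and log-concave. Then $\Psi(\varphi(\zeta))$ is log-concave jointly in all entries of the pattern $\zeta$, including its top row. In particular $\Psi$ is log-concave.
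\end{theorem}
\begin{proof}
By Lemma \ref{PB}(1), $\varphi(a)-\varphi(b)=\int1_{\{b<t<a\}}\varphi'(t)\,dt$ is log-concave on $\{a>b\}$. Each difference $\zeta^k_i-\zeta^{k-1}_j$ has constant sign on $\G$. So Corollary \ref{conc} shows that each $\Phi(\varphi(\zeta^k),\varphi(\zeta^{k-1}))$ is log-concave. These factors enter $\Psi$ with the exponent $\theta-1\ge0$.
\end{proof}

We shall use $\varphi(t)=t$, $\varphi(t)=e^t$, and $\varphi(t)=t^2$ on $t>0$.

Let $\rho(x,\cdot)$ be the density of $(d_1,\dots,d_{m-1})$, obtained by integrating (\ref{dens}) over fibres. For $x\in\W_m^+$, define $\tilde\rho(x,\cdot)$ in the same way for $\delta_k=\log(\Pi z^k/\Pi z^{k-1})$, $1\le k<m$, where $\Pi z^0=1$. In the matrix case the $e^{\delta_k}$ are the pivots of the Cholesky decomposition.

\begin{theorem}\label{orb}
$(1)$ If $\beta\ge2$, then the functions
$$(x,d)\mapsto V(x)^\theta\rho(x,d),\qquad(\xi,\delta)\mapsto V(e^\xi)^\theta\tilde\rho(e^\xi,\delta)$$
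are log-concave on $\W_m\times\R^{m-1}$.

$(2)$ For each $m\ge2$, the measures $\mu_x$ are log-concave for all $x\in\W_m$ if and only if $\beta\ge2$. In that case they are also log-concave when $x$ has repeated coordinates.
\end{theorem}
\begin{proof}
(1) The map $z\mapsto(z^m,d_1,\dots,d_{m-1})$ is linear and surjective. By (\ref{dens}), $V^\theta\rho$ is the integral of $\Psi$ over its fibres. The fibres in $\G$ are bounded, and $\Psi$ is bounded on each of them by Corollary \ref{conc}. Apply Theorem \ref{main} and Lemma \ref{PB}(1). For $\tilde\rho$ put $z=e^\zeta$. Then $\delta$ and the logarithm of the Jacobian are linear in $\zeta$, and the same argument applies.

(2) For $\beta\ge2$, use (1) and Lemma \ref{PB}(2). For the converse take $e_1=(1,0,\dots,0)$. Only one-part partitions contribute to $\F(s,e_1)$, and $C_{(k)}(s)$ is $k!/(\theta)_k$ times the part of degree $k$ of $\prod_i(1-s_i)^{-\theta}$ \cite[VI.10]{Ma}. Therefore
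\begin{equation}\label{dir}
\F(s,e_1)=\sum_{a\in\N^m}\frac1{(m\theta)_{|a|}}\prod_i\frac{(\theta)_{a_i}}{a_i!}s_i^{a_i}.
\end{equation}
So $\mu_{e_1}$ is the Dirichlet law, with density proportional to $(\Pi d)^{\theta-1}$ on the simplex. For $\theta<1$ it is not log-concave. By Lemma \ref{PB}(2), neither is $\mu_x$ for $x\in\W_m$ close enough to $e_1$.
\end{proof}

Write $C_\kappa(x)=\sum_{a\in\N^m}c_\kappa(a)x^a$. For $\beta=4$ these are the numbers tabulated in \cite{LX}. Theorem \ref{orb} describes their shape for large partitions.

\begin{corollary}
Let $\beta\ge2$ and $\kappa(N)/N\to x\in\W_m$. Choose $a$ with probability proportional to $c_{\kappa(N)}(a)$. Then the law of $a/N$ converges weakly to the log-concave measure $\mu_x$.
\end{corollary}
\begin{proof}
The Laplace transform of $a/N$ is $C^*_{\kappa(N)}(e^{s/N})$. Use Lemma \ref{known}(2),(4) and Theorem \ref{orb}.
\end{proof}

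The next two theorems are exact statements about a single zonal polynomial.

\begin{theorem}\label{zonal}
Let $\beta\ge2$, and let $\kappa$ have at most $m$ parts. Then $V(x)^\theta C_\kappa(x)$ is log-concave on $\W_m^+$, both as a function of $x$ and as a function of $\log x$.
\end{theorem}
\begin{proof}
By Lemma \ref{known}(3), with $z^m=x$,
\begin{equation}\label{zint}
V(x)^\theta C^*_\kappa(x)=\int\Psi(z)\prod_{k=1}^m(\Pi z^k)^{\kappa_k-\kappa_{k+1}}\,dz^1\cdots dz^{m-1}.
\end{equation}
The exponents are nonnegative. By Theorem \ref{main} the integrand is log-concave in $z$. After multiplication by the Jacobian it is also log-concave in $\log z$. Apply Lemma \ref{PB}(1).
\end{proof}

Define the normalization
$$\mathrm N C_\kappa(t)=\sum_ac_\kappa(a)\frac{t^a}{a!},\qquad a!=a_1!\cdots a_m!.$$
For $\beta=2$ it is log-concave on the positive orthant for every $\kappa$ \cite{HMMS}. We prove this for $\beta\ge2$ under a condition on the last part. Every zonal polynomial meets the condition after multiplication by $(\Pi x)^{\lceil\theta(m-1)\rceil}$, a power which does not depend on $\kappa$.

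\begin{theorem}\label{norm}
Let $\beta\ge2$ and $\kappa=(\kappa_1,\dots,\kappa_m)$ with $\kappa_m\ge\theta(m-1)$. Then $\mathrm NC_\kappa$ is log-concave on $(0,\infty)^m$.
\end{theorem}
\begin{proof}
Put $r=\kappa_m$ and $\nu=(\kappa_1-r,\dots,\kappa_m-r)$. Then $C_\kappa$ is a positive multiple of $(\Pi x)^rC_\nu$. By Theorem \ref{zonal} and the hypothesis on $r$, the function
$$f(x)=V(x)^\theta C_\nu(x)(\Pi x)^{r-\theta(m-1)}$$
is log-concave on $\W_m^+$. Push the measure $f(z^m)\Psi(z)\,dz$ on positive patterns forward by the linear map $z\mapsto d\in\R^m$. The fibres are bounded, so by Theorem \ref{main} and Lemma \ref{PB}(1) the image has a log-concave density $h$ on $(0,\infty)^m$.

By (\ref{dens}) and Lemma \ref{known}(2),(5) with $p=r+1$,
\begin{align*}
\int e^{-\langle s,t\rangle}h(t)\,dt&=\int_{\W_m^+}\F(-s,x)V(x)^\theta f(x)\,dx\\
&=c\,(\Pi s)^{-r-1}C_\nu(1/s)=c'\sum_ac_\kappa(a)\prod_is_i^{-a_i-1}
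\end{align*}
with $c,c'>0$. The last sum is the Laplace transform of $\mathrm NC_\kappa$. Hence $h=c'\,\mathrm NC_\kappa$ almost everywhere. A log-concave function which is positive almost everywhere on the open orthant is continuous there, so equality holds everywhere.
\end{proof}

\section{HYPERGEOMETRIC FUNCTION OF TWO MATRIX ARGUMENTS}

Expand $\F(x,y)=\sum_{a\in\N^m}b_y(a)x^a$, and put $b_y(a)=0$ for $a\notin\N^m$. Thus
$$b_y(a)=\frac1{|a|!}\sum_{\kappa\vdash|a|}c_\kappa(a)\,C^*_\kappa(y).$$
Let $e_1,\dots,e_m$ be the coordinate vectors and let $e_0=0$.

\begin{theorem}\label{coef}
Let $\beta\ge2$ and $y\in[0,\infty)^m$. For every $a\in\N^m$ the matrix
$$B=\big(b_y(a-e_i-e_j)\big)_{0\le i,j\le m}$$
has at most one positive eigenvalue. In particular,
\begin{equation}\label{root}
b_y(a)^2\ge b_y(a+e_i-e_j)\,b_y(a-e_i+e_j),\qquad0\le i,j\le m.
\end{equation}
For every $\beta<2$, $(\ref{root})$ fails for some $y\ge0$ and $a$.
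\end{theorem}
\begin{proof}
The entries of $B$ are symmetric polynomials in $y$, and the conclusion is a closed condition. So we may assume $y\in\W_m^+$. By Lemma \ref{known}(2), $b_y(a)=\E_y[d^a]/a!$. Consider the polynomial
$$q(t)=\E_y\prod_i\frac{(d_i+t_i)^{a_i}}{a_i!}=\sum_{l\in\N^m}b_y(a-l)\frac{t^l}{l!}.$$
If all $t_i>-y_m$, the factors $d_i+t_i$ are positive affine functions of $(z,t)$. By Theorem \ref{main} and Lemma \ref{PB}(1), $q$ is positive and log-concave near $0$. Now
$$B=\begin{pmatrix}q(0)&\nabla q(0)^T\\ \nabla q(0)&\nabla^2q(0)\end{pmatrix},$$
and the Schur complement of its first entry is $q(0)\nabla^2\log q(0)\le0$. This proves the first assertion.

No $2\times2$ principal submatrix of $B$ is positive definite, and the entries are nonnegative. So all $2\times2$ principal minors are at most $0$. Replacing $a$ by $a+e_i+e_j$ gives (\ref{root}).

Finally take $y=e_1$, $a=e_1+e_2$ and $(i,j)=(1,2)$. By (\ref{dir}), (\ref{root}) then reads $\theta^2\ge\theta(\theta+1)/2$, that is, $\theta\ge1$.
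\end{proof}

\begin{remark}\rm
For $y\in\W_m^+$ all $b_y(a)$ with $a\in\N^m$ are positive. So, for $\beta\ge2$ and such $y$, Theorem \ref{coef} shows that every homogeneous part of $\F(\cdot,y)$ is dually Lorentzian in the sense of \cite{RSW}; see also \cite{BH}. The theorem concerns these weighted sums of zonal polynomials. It does not isolate an arbitrary $C_\kappa$.
\end{remark}

We turn to evaluation. Since the values can be very large, we approximate their logarithms. All inputs, including the parts of $\kappa$, are written in binary.

\begin{theorem}\label{alg}
Fix a rational $\beta\ge2$. There is a randomized algorithm which, given $m$, rational vectors $s,x\in\R^m$ and $\varepsilon\in(0,1)$, computes $\log\F(s,x)$ with error at most $\varepsilon$, with probability at least $3/4$. Its running time is polynomial in the input length and $1/\varepsilon$. The same holds for $\log C^*_\kappa(x)$, given a partition $\kappa$ with at most $m$ parts and a rational $x\in(0,\infty)^m$.
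\end{theorem}
\begin{proof}
We use two facts about a convex body given by a weak membership oracle, a ball inside it and a ball containing it. Linear functions can be approximately maximized over it in polynomial time \cite[Chapter 4]{GLS}. Its volume can be found within a factor $1\pm\gamma$, with probability $1-\eta$, in time polynomial in $1/\gamma$, $\log(1/\eta)$ and the size of the data \cite{DFK}. Call a positive number \emph{moderate} if the absolute value of its logarithm is bounded by a polynomial in the input length and $\log(1/\varepsilon)$. Put $\gamma=\varepsilon/100$.

We first separate the coordinates of $x$. Lemma \ref{known}(2), with the two arguments exchanged, gives
$$|\log\F(s,x)-\log\F(s,x')|\le m\|s\|_\infty\|x-x'\|_\infty.$$
Since $C_\kappa$ has nonnegative coefficients, we also have
$$|\log C_\kappa(x)-\log C_\kappa(x')|\le|\kappa|\,\|\log x-\log x'\|_\infty.$$
At the cost of an error $\gamma$ we may therefore assume that $x\in\W_m$ and that its smallest gap $\tau$ is moderate.

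By Lemma \ref{known}(2) and (\ref{zint}), the required value is $V(x)^{-\theta}\int e^{g(z)}dz$. The integral is over the polytope of patterns with top row $x$, of dimension $D=m(m-1)/2$, and
$$g=\log\Psi+\langle s,d\rangle\qquad\text{or}\qquad g=\log\Psi+\sum_k(\kappa_k-\kappa_{k+1})\log\Pi z^k.$$
The function $g$ is concave by Theorem \ref{main}. It has a moderate upper bound by Corollary \ref{conc}, and at rational points it can be evaluated in time polynomial in the number of digits. Take the pattern in which each lower entry is the midpoint of the two entries above it. The cube $Q$ of half-side $\tau/8$ around it lies in the polytope, and $|g|$ has a moderate bound on $Q$.

Let $M=\sup g$. Maximizing the last coordinate over the hypograph of $g$, truncated from below, we find a point $z^*$ with $g(z^*)\ge M-\gamma$. For $t\le M-3\gamma$, the convex set $\{g\ge t\}$ contains an explicit ball of moderate radius, obtained by shrinking $Q$ towards $z^*$. Approximate evaluation of $g$ is a weak membership oracle for this set. Indeed, by concavity, $\{g\ge t-\eta\}$ lies in the dilation of $\{g\ge t\}$ about $z^*$ by the factor $1+\eta/\gamma$. So we can approximate the volumes of these sets.

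Put $A(u)=\vol\{g\ge M-u\}$. Then
$$\int e^g=e^MI,\qquad I=\int_0^\infty e^{-u}A(u)\,du.$$
The function $A$ is nondecreasing, so $I\ge e^{-u}A(u)$ for all $u$. Hence the range $u\le6\gamma$ contributes at most $7\gamma I$. By concavity, $A(u)\le u^DA(1)\le eu^DI$ for $u\ge1$. Hence the range $u\ge T$ contributes at most $\gamma I$ for some $T=O(D\log(D+1)+\log(1/\gamma))$. On the remaining range, monotonicity of $A$ shows that a Riemann sum of mesh $\gamma$ has error $O(\gamma)I$, with an absolute constant.

Thus $O(T/\gamma)$ volume computations, each with relative error $\gamma$ and failure probability $O(\gamma/T)$, determine $\log\int e^g$ up to $O(\gamma)$. Decreasing $\gamma$ and the failure probabilities by a constant factor completes the proof.
\end{proof}

\section{THE DISTRIBUTION OF WISHART EIGENVALUES}

Let $X$ be an $n\times m$ complex or quaternion matrix of independent standard normal entries, with $n\ge m$. Let $W=\Sigma^{1/2}X^HX\Sigma^{1/2}\sim W_m(n,\Sigma)$, where $\Sigma>0$ has eigenvalues $\sigma$. The ordered eigenvalues $\lambda\in\W_m^+$ of $W$ have the density
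\begin{equation}\label{wish}
c\,(\Pi\sigma)^{-\theta n}(\Pi\lambda)^{\theta(n-m+1)-1}\,V(\lambda)^{2\theta}\,\F(-\theta/\sigma,\lambda);
\end{equation}
see \cite[\S5]{LX} for $\beta=4$. For general $\beta$, (\ref{wish}) is, up to scaling, the $\beta$-Wishart law of \cite{DEKV}. The last factor of (\ref{wish}) is a Laplace transform in $\lambda$, hence log-convex. The next theorem shows that half of the Vandermonde factor compensates for it.

\begin{theorem}\label{W1}
Let $\beta\ge2$, $n\ge m$ and $\sigma\in(0,\infty)^m$, and let $\lambda$ have the density $(\ref{wish})$. Each of the vectors $\lambda$, $\sqrt\lambda$ and $\log\lambda$ has a density of the form $V(\lambda)^\theta$ times a log-concave function. In particular, all three densities are log-concave.
\end{theorem}
\begin{proof}
By symmetry of $\F$ we may assume $\sigma_1\le\cdots\le\sigma_m$. Put $1/\sigma_{m+1}=0$ and $a_k=\theta(1/\sigma_k-1/\sigma_{k+1})\ge0$. Summation by parts gives $\theta\sum_kd_k/\sigma_k=\sum_ka_k|z^k|$. By Lemma \ref{known}(2), (\ref{wish}) is the top-row marginal of the density on positive patterns proportional to
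$$V(z^m)^\theta\cdot\Big[(\Pi z^m)^{\theta(n-m+1)-1}\,\Psi(z)\exp\Big(-\sum_ka_k|z^k|\Big)\Big].$$
Substitute $z=\varphi(\zeta)$ with $\varphi(t)=t$, $t^2$ or $e^t$, taking $t>0$ in the first two cases. Each time $\varphi$ is convex, and both $\varphi$ and $\varphi'$ are log-concave. Also $\theta(n-m+1)-1\ge0$. By Theorem \ref{main}, the bracket times the Jacobian is log-concave in $\zeta$. Integrating out the lower rows gives the first assertion. The second follows because $V(\varphi(\zeta^m))$ is log-concave, as in the proof of Theorem \ref{main}.
\end{proof}

The threshold $\theta=1$ is also where the Calogero potential $\theta(\theta-1)\sum_{i<j}(\lambda_i-\lambda_j)^{-2}$ becomes convex. So the assertion for $\lambda$ itself is what the theorem of Brascamp and Lieb \cite{BL} on diffusion in a convex potential would suggest.

\begin{corollary}
Under the assumptions of Theorem \ref{W1}, every nonzero linear combination of the $\lambda_i$, or of the $\log\lambda_i$, has a log-concave and hence unimodal density. Every weak limit of affine images of such vectors $\lambda$ in a fixed $\R^k$ is log-concave.
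\end{corollary}
\begin{proof}
Apply Lemma \ref{PB}(2).
\end{proof}

This covers the densities of $\lambda_{\max}$ and $\lambda_{\min}$ studied in \cite{LX}, every gap $\lambda_i-\lambda_{i+1}$, and the logarithm of the condition number. It also covers the spiked edge limits of every rank constructed in \cite{BV}, for $\beta=2,4$.

Finally we let the covariance vary. For $\xi\in\W_m$, let $p(\xi,\eta)$ be the density of $\eta=\log\lambda$ when $\sigma=e^\xi$.

\begin{theorem}\label{W2}
Let $\beta=2$ or $4$, and let $n\ge m$. Then
$$L(\xi,\eta)=V(e^\xi)^\theta\,V(e^\eta)^{-\theta}\,p(\xi,\eta)$$
is log-concave on $\W_m\times\W_m$. Equivalently, $V(x)^\theta V(y)^\theta\,\F(-x,y)$ is log-concave jointly in $(\log x,\log y)$ for $x,y\in\W_m^+$.
\end{theorem}
\begin{proof}
Let $N>n$ and let $H$ be an $N\times N$ Haar unitary matrix over the complex numbers or the quaternions. For $m\le k\le N$, let $A_k$ be the leading $k\times k$ block of $H\diag(\sigma,0,\dots,0)H^H$. Its law is invariant under conjugation, even conditionally on the spectra of the larger blocks. So the nonzero eigenvalues of $A_N,A_{N-1},\dots,A_n$ form a Markov chain, and each step is a compression to a uniformly random hyperplane.

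Suppose $k>m$ and the nonzero eigenvalues of $A_k$ are $x\in\W_m^+$. Those of $A_{k-1}$ are then the zeros $y\prec(x,0)$ of
$$\sum_{i=1}^m\frac{w_i}{t-x_i}+\frac{w_{m+1}}t.$$
Here $w$ lists the squared lengths of the projections of the unit normal onto the eigenspaces. It has the Dirichlet law with parameters $(\theta,\dots,\theta,(k-m)\theta)$. By (\ref{wv}), $w_{m+1}=\Pi y/\Pi x$. So, by (\ref{DA}), the transition density is a constant times
$$K\big((x,0),y\big)\Big(\frac{\Pi y}{\Pi x}\Big)^{(k-m-1)\theta}
=c_{m+1}\frac{V(y)^\theta}{V(x)^\theta}\,\Phi\big((x,0),y\big)^{\theta-1}\frac{(\Pi y)^{(k-m-1)\theta}}{(\Pi x)^{(k-m)\theta}}.$$
The functions $|x_i-y_j|$ and $|0-y_j|$ are log-concave in $(\log x,\log y)$ on the interlacing set. By Corollary \ref{conc}, so is $\Phi((x,0),y)$. In logarithmic coordinates the transition density is therefore $V(y)^\theta V(x)^{-\theta}$ times a jointly log-concave function.

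When we compose the steps from $N$ down to $n$, the intermediate Vandermonde factors cancel. Let $p_N(\xi,\eta)$ be the density of the logarithms of the nonzero eigenvalues of $NA_n$. Lemma \ref{PB}(1) shows that $L_N=V(e^\xi)^\theta V(e^\eta)^{-\theta}p_N$ is log-concave.

As $N\to\infty$, the upper left $n\times m$ block of $\sqrt NH$ converges in law to $X$. Hence $NA_n$ converges in law to $X\diag(\sigma)X^H$, and $p_N(\xi,\cdot)\to p(\xi,\cdot)$ weakly for each $\xi$. Let $S\subset\W_m\times\W_m$ be a compact convex body, let $\chi$ be the distance to its complement, and let $r>0$. The function $\chi^r$ is continuous and log-concave. By dominated convergence in $\xi$, the log-concave measures $\chi^rL_N\,d\xi\,d\eta$ converge weakly to $\chi^rL\,d\xi\,d\eta$. By Lemma \ref{PB}(2) and continuity of $L$, the function $\chi^rL$ is log-concave. Letting $r\to0$ shows that $L$ is log-concave in the interior of $S$, and $S$ is arbitrary.

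For the second form, substitute (\ref{wish}) with $y=\lambda$ and $x=(\theta/\sigma_m,\dots,\theta/\sigma_1)$. Then $V(x)/V(\sigma)$ and all remaining factors are monomials, whose logarithms are affine in $(\xi,\eta)$.
\end{proof}

\begin{corollary}
Let $W_1\sim W_m(n_1,\Sigma_1)$ and $W_2\sim W_m(n_2,\Sigma_2)$ be independent, both complex or both quaternion, with $n_1,n_2\ge m$ and arbitrary $\Sigma_1,\Sigma_2>0$. Let $f\in\W_m^+$ be the eigenvalues of $W_2^{-1/2}W_1W_2^{-1/2}$. Then $\log f$ has a log-concave density.
\end{corollary}
\begin{proof}
A simultaneous congruence does not change $f$, so we may assume $\Sigma_1=I_m$. Let $\lambda$ be the eigenvalues of $W_2$. By Theorem \ref{W1}, the density of $\log\lambda$ is $V(\lambda)^\theta$ times a log-concave function. Given $W_2$, the matrix $W_2^{-1/2}W_1W_2^{-1/2}$ is Wishart with population eigenvalues $\sigma=(1/\lambda_m,\dots,1/\lambda_1)$. So the conditional density of $\log f$ is $V(f)^\theta V(\sigma)^{-\theta}L(\log\sigma,\log f)$, with $L$ as in Theorem \ref{W2}. Since $V(\sigma)=V(\lambda)(\Pi\lambda)^{1-m}$, the factors $V(\lambda)^{\pm\theta}$ cancel. The joint density of $(\log\lambda,\log f)$ is therefore log-concave, and Lemma \ref{PB} gives the result.
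\end{proof}

\end{document}
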